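# Optimal Efficiency and Seedless Error in Extracting Randomness from Time-Invariant Classes of Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the generation of $m$ nearly uniform bits from a finite-alphabet process that is known only to belong to a given class. The class may be any set of processes that is closed under limits and under conditioning on the past and contains no deterministic sequence. Its members may drift, have hidden states, or be steered by an adversary. We determine the largest efficiency that variable-length extractors with a short seed can guarantee on such a class, in the limit of long outputs and small error. It is the least ratio between the average entropy rates of two mixtures of members that form the same stationary process. We show that this efficiency is also approached in polynomial time with no seed, at an error arbitrarily close to the least error of any seedless extractor with long output. That error is at most eight times the least bias $b_1$ of a single extracted bit. As $b_1\to0$, the best possible factor is $\kappa\approx1.8247$, and Santha–Vazirani sources attain it. As an application, consider a coin whose probability stays away from $0$ and $1$ and drifts by at most $\delta$ per toss. Its optimal efficiency is $1-\Theta(\delta^2)$, or $1-\Theta(\delta)$ if the drift may react to the outcomes, although universal compression loses $\Omega(\delta^{2/3})$ bits per toss.

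## I. Introduction

How much of an imperfect random process must be consumed to produce $m$ random bits? For ideal processes the answer is classical. Von Neumann [2] obtained fair bits from a coin of unknown bias, and Elias [3] and Peres [4] raised the yield to the entropy. Han and Hoshi [5] reached the entropy for processes of known distribution, and Seroussi and Weinberger [6] found optimal procedures for unknown Markov sources. Recently, Garivier [7] derived from Peres's procedure bits with sublinear entropy deficiency for every stationary source. In these works the law of the source is either known or constant in time.

Zhou and Bruck [1] introduced variable-length extractors for imperfect processes and measured them by their *efficiency*, the output length divided by the entropy of the input. Suppose that all we know about the source $R$ is that $R(x)\le M(x)^{1-\beta}$ asymptotically, for a model $M$. They showed that the optimal efficiency with a short seed is then $1-\beta$. They also removed the seed for sources whose segments are independent, and still random, given a hidden state.

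Two questions remain. A device usually comes with a more informative specification than one number $\beta$, so what is the optimal efficiency for that specification? And what is lost when there is neither a seed nor any independence? We address both questions for every specification that continues to hold while the device is being used.

**Definition 1.** A *source* is a probability distribution $R$ on infinite sequences over a finite alphabet $\mathcal A$. Write $R(w)$ for the probability of the prefix $w$, and $R^w(v)=R(wv)/R(w)$ for the source that remains after $w$. A nonempty set $\mathcal C$ of sources is a *time-invariant class* if:

1. $R^w\in\mathcal C$ whenever $R\in\mathcal C$ and $R(w)>0$;
2. $\mathcal C$ is closed under convergence of all prefix probabilities;
3. no member of $\mathcal C$ is a deterministic sequence.

The members need not be stationary, ergodic or of finite memory. Without the third condition no extraction is possible.

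**Example 1.** The following are time-invariant classes.

- The Santha–Vazirani class $\mathcal S_\delta$, with $\delta<1/2$. Here each bit has conditional probability in $[\frac12-\delta,\frac12+\delta]$ given the past [8].
- Coins whose conditional probabilities lie in a closed subinterval of $(0,1)$ and change by at most $\delta$ per toss.
- *Finite-state classes*, provided that condition 3 holds. A device has a fixed number of hidden states and an arbitrary initial distribution. At time $t$, a kernel $\theta_t$ gives the law of the output and the next state from the current state. The sequence $(\theta_t)$ ranges over a closed set that the shift maps into itself. □

Let $\mathcal O$ be the set of stationary processes that are mixtures $P=\int R\,d\pi(R)$ of members of $\mathcal C$. An observer sees $P$ but cannot see $\pi$. Define

$$\underline h(P)=\inf_\pi\liminf_{n\to\infty}\frac1n\int H_R(X^n)\,d\pi,\qquad \overline h(P)=\sup_\pi\limsup_{n\to\infty}\frac1n\int H_R(X^n)\,d\pi,$$

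where $\pi$ ranges over all such representations of $P$, and put

$$\eta^*=\min_{P\in\mathcal O}\frac{\underline h(P)}{\overline h(P)}.\tag{1}$$

Let $b_m$ be the infimum of the errors with which $m$ bits can be extracted from $\mathcal C$ without a seed, with no limit on input length or computation. Let $b=\sup_m b_m$. For every time-invariant class we prove the following.

- With a short seed, the optimal efficiency tends to $\eta^*$ as the permitted error tends to zero (Theorems 5 and 9).
- Every efficiency below $\eta^*$ and every error above $b$ are achieved together, without a seed and in polynomial time (Theorems 8 and 9).
- We always have $b_1\le b\le8b_1$. As $b_1\to0$, we have $b\le(\kappa+o(1))b_1$, where
$$\kappa=\sum_{j\ge1}\binom{2^j}{2^{j-1}}2^{-2^j}=\frac12+\frac38+\frac{35}{128}+\cdots\approx1.8247.$$
This constant is optimal (Theorems 12 and 13).

So whenever a single bit of small bias can be extracted, however wastefully, arbitrarily many bits can be extracted efficiently with a comparable total error.

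**Example 2.** For independent bits with $P[X_t=1]\in[0.9,0.91]$, the guarantee in [1] is $0.9685$, while $\eta^*\approx0.9995$. For $\mathcal S_\delta$, no extracted bit has bias below $\delta$ [8]. Nevertheless, any rate below the binary entropy $H(\frac12+\delta)$ is achieved deterministically with error $(\kappa+o(1))\delta$ for the whole output, however long it is. □

The closest earlier result on rates is due to Knill, Zhang and Bierhorst [9]; see also entropy accumulation [10]. They accumulate entropy estimates trial by trial, allow early stopping, and apply a seeded extractor. Their rate is optimal when each trial is separately constrained to a given set. Our scores are sliding-window versions of their entropy estimators. Formula (1) also covers constraints that link different times, where pieces of admissible sources cannot be concatenated freely. A similar duality between estimators and indistinguishable mixtures appears in the work of Polyanskiy and Wu [11].

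On the seedless side, Kamp, Rao, Vadhan and Zuckerman [12] treated small-space sources. Beigi et al. [13], [14] determined when vanishing error is possible against an adversary who chooses among finitely many dice. Doron, Moshkovitz, Oh and Zuckerman [15] condensed Santha–Vazirani and more general sources to a constant entropy gap; see also [16]. Their mechanism, that the adversary's early moves are forgotten geometrically, also underlies our upper bound on $b$. To our knowledge, formula (1), the comparison of $b$ with $b_1$ for general classes, and the sharp constant are new.

Section II collects the tools, and Section III proves the upper bound on efficiency. Section IV gives the matching construction. Section V studies the seedless error, and Section VI evaluates the results for imperfect coins.

## II. Preliminaries

### A. Statistical Distance and Information

We write $\|Y-Y'\|$ for statistical (total variation) distance and $U_m$ for the uniform distribution on $\{0,1\}^m$. Logarithms are binary unless written $\ln$. Let $X^n=X_1\cdots X_n$.

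The *information* of a word is $\imath_R(w)=\log(1/R(w))$, so that $H_R(X^n)=E_R\,\imath_R(X^n)$. We have

$$\imath_R(uv)=\imath_R(u)+\imath_{R^u}(v),\qquad E_R\,2^{\imath_R(X^n)}\le|\mathcal A|^n.\tag{2}$$

### B. Seeded Extractors

A map $\mathrm{Ext}:\{0,1\}^n\times\{0,1\}^d\to\{0,1\}^m$ is a $(k,\epsilon)$ extractor if $\|\mathrm{Ext}(Z,U_d)-U_m\|\le\epsilon$ whenever $Z$ is independent of the seed and has no value of probability above $2^{-k}$.

**Lemma 1** (Raz, Reingold and Vadhan [17]). *For all $k\le n$ and $0<\epsilon<1/2$, there is a polynomial-time $(k,\epsilon)$ extractor with $k$ output bits and $d=O(\log^3(n/\epsilon))$.*

### C. Variable-Length Extractors

From now on $\mathcal C$ is a time-invariant class. A variable-length extractor reads symbols until a stopping time $\tau$, which is almost surely finite under each $R\in\mathcal C$. It then outputs $m$ bits $Y$, computed from $X^\tau$ and possibly from an independent uniform seed. As in [1], the stopping rule does not use the seed. The *error* and the *efficiency* are

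$$\sup_{R\in\mathcal C}\|Y-U_m\|\qquad\text{and}\qquad\inf_{R\in\mathcal C}\frac{m}{H_R(X^\tau)}.$$

The next lemma is the block-source composition of Nisan and Zuckerman [18]. In contrast to the cascade in [1], the seed is taken from symbols that come *after* the data.

**Lemma 2.** *Let $\tau$ be a bounded stopping time with $R[\imath_R(X^\tau)<k]\le\zeta$ for all $R\in\mathcal C$. Let $Z$ be an injective binary encoding of $X^\tau$ of fixed length at least $k$. Apply a $(k,\epsilon')$ extractor to $Z$, with a seed obtained from $X_{\tau+1}X_{\tau+2}\cdots$ by an extractor of error $\epsilon$. The result has error at most $\epsilon+\zeta+\epsilon'$.*

*Proof.* Given $X^\tau=w$, the remaining source is $R^w\in\mathcal C$. Hence the seed can be replaced by an independent uniform one at a cost of $\epsilon$. The values of $Z$ with probability above $2^{-k}$ have total mass at most $\zeta$. Moving their excess mass to lighter values costs at most $\zeta$ and gives a distribution to which the extractor applies. ∎

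The possible words $X^\tau$ form a prefix-free set, so padding them with a fixed symbol gives a suitable encoding.

### D. Seedless Extractors

Formally,

$$b_m=\inf_{n}\ \inf_{f:\mathcal A^n\to\{0,1\}^m}\ \sup_{R\in\mathcal C}\|f(X^n)-U_m\|.$$

Discarding bits shows that $b_m$ is nondecreasing, so $b_m\to b$.

A variable input length cannot give an error below $b_m$. Indeed, $\mathcal C$ is compact, and the continuous functions $R\mapsto R[\tau>n]$ decrease to zero. By Dini's theorem they do so uniformly, and the extractor can be truncated at an arbitrarily small cost.

## III. Efficiency and Uncertainty

### A. Sources and Mixtures

As symbols are read, the remaining source $R_t=R^{X^t}$ performs a Markov chain on $\mathcal C$. This is Knight's prediction process [19], and its stationary versions are Furstenberg's CP-processes [20]. Its transition operator is

$$(Tf)(R)=\sum_{x\in\mathcal A:\,R(x)>0}R(x)f(R^x).$$

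The operator preserves continuity, because each term is continuous where $R(x)>0$ and tends to zero with $R(x)$.

A *prior* is a probability measure $\pi$ on $\mathcal C$, and its mixture is $\bar\pi=\int R\,d\pi$. The mixture of $\pi T^t$ is the law of $X_{t+1}X_{t+2}\cdots$ under $\bar\pi$. Let $\mathcal J$ be the compact convex set of priors with $\mu T=\mu$. Put $H_1(R)=H_R(X_1)$ and

$$h(\mu)=\int H_1\,d\mu .$$

The function $h$ is continuous and affine. The chain rule gives

$$H_R(X^n)=\sum_{t<n}T^tH_1(R).\tag{3}$$

**Lemma 3.**

*(a) For any priors $\pi_n$, every limit point of $\frac1n\sum_{t<n}\pi_nT^t$ belongs to $\mathcal J$.*

*(b) We have $\mathcal O=\{\bar\mu:\mu\in\mathcal J\}$. The values $\underline h(P)$ and $\overline h(P)$ are the minimum and maximum of $h$ on $\{\mu\in\mathcal J:\bar\mu=P\}$.*

*(c) The minimum of $h$ on $\mathcal J$ is positive, and the minimum in (1) exists.*

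*Proof.* (a) For continuous $f$, the integral of $Tf-f$ against the $n$th average is at most $2\|f\|_\infty/n$ in absolute value.

(b) If $\mu\in\mathcal J$, then $\bar\mu$ is stationary, and $\int H_R(X^n)\,d\mu=nh(\mu)$ by (3). Conversely, let $\bar\pi=P$ be stationary. Then every $\pi T^t$ has mixture $P$. By (a) and (3), each limit point of $\frac1n\int H_R(X^n)\,d\pi$ equals $h(\mu)$ for some $\mu\in\mathcal J$ with $\bar\mu=P$.

(c) If $h(\mu)=0$, then $\mu$-almost every $R$ has $H_R(X^n)=0$ for all $n$. Such a source is deterministic, which is excluded. So $h(\mu)/h(\nu)$ is continuous on the compact set of pairs in $\mathcal J$ with $\bar\mu=\bar\nu$. ∎

**Lemma 4.** *For each ergodic $P\in\mathcal O$ there are priors $\mu$ and $\nu$, both with mixture $P$, under which $\imath_R(X^n)/n$ converges almost surely to $\underline h(P)$ and $\overline h(P)$, respectively. Moreover, the minimum in (1) is attained at an ergodic $P$.*

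*Proof.* The invariant laws of the Markov chain $(R_{t-1},X_t)$ are exactly $\mu(dR)R(x)$ with $\mu\in\mathcal J$. Hence this chain is ergodic when $\mu$ is an extreme point of $\mathcal J$. In that case $\bar\mu$ is ergodic, and the ergodic theorem gives

$$\frac1n\imath_R(X^n)=\frac1n\sum_{t=1}^n\log\frac1{R_{t-1}(X_t)}\to h(\mu).$$

For ergodic $P$, the set $\{\mu\in\mathcal J:\bar\mu=P\}$ is a closed face of $\mathcal J$. So $h$ attains its minimum and maximum on that set at extreme points of $\mathcal J$. This proves the first claim.

Now take $\mu,\nu\in\mathcal J$ with a common mixture and $h(\mu)=\eta^*h(\nu)$. Write each as an average of extreme points. In both cases the mixtures of these extreme points form an ergodic decomposition of $\bar\mu$. That decomposition is unique; call it $\lambda$. Then

$$\int\underline h\,d\lambda\le h(\mu)=\eta^*h(\nu)\le\eta^*\int\overline h\,d\lambda,$$

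where the integrands are measurable because they are semicontinuous. Hence some ergodic $P\in\mathcal O$ has $\underline h(P)\le\eta^*\overline h(P)$. ∎

### B. An Upper Bound on Efficiency

An extractor must keep reading until it is safe under the least random explanation of what it sees. It is then charged according to the most random explanation.

**Theorem 5.** *Consider extractors with output length $m\to\infty$, seed length $d=o(m)$ and error at most $\epsilon<1$. Let $0<\gamma<1$.*

*(a) For every ergodic $P\in\mathcal O$,*
$$P\big[\tau>(1-\gamma)m/\underline h(P)\big]\ge1-\epsilon-o(1).$$

*(b) We have*
$$\sup_{R\in\mathcal C}R\big[\imath_R(X^\tau)\ge(1-\gamma)m/\eta^*\big]\ge1-\epsilon-o(1).$$

*In particular, the efficiency is at most $\eta^*/(1-\epsilon)+o(1)$.*

*Proof.* Put $k=(1-\gamma/2)m$ and fix $R\in\mathcal C$. At most $2^k$ input words have information at most $k$, and they lead to at most $2^{k+d}$ outputs. Therefore

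$$R[\imath_R(X^\tau)\le k]\le\epsilon+2^{k+d-m}.$$

Let $n=\lfloor(1-\gamma)m/\underline h(P)\rfloor$. Since information does not decrease along a sequence,

$$R[\tau\le n]\le\epsilon+2^{k+d-m}+R[\imath_R(X^n)>k].$$

Integrate against the prior $\mu$ of Lemma 4. The left side becomes $P[\tau\le n]$, and the last two terms tend to zero. This proves (a).

For (b), choose an ergodic $P$ attaining (1), and draw $R$ from the prior $\nu$ of Lemma 4. The law of $\tau$ is still its law under $P$. So with probability at least $1-\epsilon-o(1)$,

$$\imath_R(X^\tau)\ge\imath_R(X^n)\ge n\overline h(P)-o(m)=(1-\gamma)m/\eta^*-o(m).$$

Some member of $\mathcal C$ gives this event at least its average probability. Applying the argument with $\gamma/2$ in place of $\gamma$ gives (b). ∎

The factor $1/(1-\epsilon)$ appears because an extractor may spend its error allowance on stopping early.

## IV. Construction: Scores on a Sliding Window

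### A. Scores

A *score* is a function $g:\mathcal A^L\to\mathbb Q$ for some $L$. Write

$$P(g)=E_P\,g(X^L),\qquad S_g(x^n)=\sum_{t=1}^{n-L+1}g(x_t\cdots x_{t+L-1}).$$

The score is *valid* if $\bar\mu(g)<h(\mu)$ for all $\mu\in\mathcal J$. By Lemma 3(c), small positive rational constants are valid scores.

The next lemma shows that an inequality on $\mathcal J$ controls every source in the class, whether or not it is stationary.

**Lemma 6.** *Let $g$ be a score and $\alpha$ a real number such that $\alpha h(\mu)+\bar\mu(g)>0$ for all $\mu\in\mathcal J$. There are $c,C>0$ such that, for all $R\in\mathcal C$ and all $n$,*

$$R\big[\alpha\,\imath_R(X^n)+S_g(X^n)\le cn\big]\le Ce^{-cn}.$$

*Proof.* Let $f(R)=\alpha H_1(R)+R(g)$, and let $2\gamma>0$ be the minimum of $\int f\,d\mu$ on $\mathcal J$. For all large $\ell$ we have $\sum_{t<\ell}T^tf\ge\gamma\ell$ throughout $\mathcal C$. Otherwise Lemma 3(a), applied to point masses at violating sources, would give $\mu\in\mathcal J$ with $\int f\,d\mu\le\gamma$.

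Fix $\ell$ so large that also $\gamma\ell\ge2L\|g\|_\infty+2$, and put

$$Z=\alpha\,\imath_R(X^\ell)+S_g(X^\ell)-L\|g\|_\infty .$$

Then $E_RZ\ge2$ for all $R$. By (2), some exponential moment of $|Z|$ is bounded uniformly in $R$. So there is a small $\lambda>0$, independent of $R$, with

$$E_Re^{-\lambda Z}\le1-2\lambda+O(\lambda^2)\le e^{-\lambda}.$$

Cut $X^n$ into blocks of length $\ell$ and a shorter remainder. Conditional information adds over the pieces, and fewer than $L$ windows cross the end of any block. Given the preceding blocks, each block comes from a member of $\mathcal C$, so the last inequality applies to it. The remainder has a uniformly bounded exponential moment. Thus

$$E_R\,e^{-\lambda(\alpha\imath_R(X^n)+S_g(X^n))}\le Ce^{-\lambda n/\ell},$$

and Markov's inequality gives the claim. ∎

Taking $\alpha=1$ and $g=0$, we obtain constants $c_0,C_0>0$ with

$$R[\imath_R(X^n)\le c_0n]\le C_0e^{-c_0n}\qquad(R\in\mathcal C).\tag{4}$$

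**Lemma 7.**

*(a) If $0<\eta<\eta^*$, there is a valid score with $\bar\mu(g)>\eta h(\mu)$ for all $\mu\in\mathcal J$.*

*(b) If $P\in\mathcal O$ and $y<\underline h(P)$, there is a valid score with $P(g)>y$.*

*Proof.* Consider the compact convex set

$$A=\{(\bar\mu,z):\mu\in\mathcal J,\ h(\mu)\le z\le\log|\mathcal A|\}.$$

Let $B=\{(\bar\mu,\eta h(\mu)):\mu\in\mathcal J\}$ in case (a), and $B=\{(P,y)\}$ in case (b). By Lemma 3(b), $B$ is a compact convex set disjoint from $A$.

The Hahn–Banach theorem gives a continuous function $\varphi$ on $\mathcal A^{\mathbb N}$ and a real number $u$ such that $uz-\int\varphi\,dQ$ is positive for $(Q,z)\in A$ and negative for $(Q,z)\in B$. The separating constant has been absorbed into $\varphi$.

Each point of $B$ lies strictly below a point of $A$ with the same first coordinate. Hence $u>0$, and $\varphi/u$ satisfies the required inequalities. By compactness they hold with a uniform margin. We may therefore replace $\varphi/u$ by a uniformly close rational-valued function of finitely many symbols. ∎

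### B. Construction

**Construction 1.** Fix a finite set $\mathcal G$ of valid scores that contains a positive constant. Fix also an integer $i_0$ and a fixed-length extractor $F_{i_0}$ with $2^{i_0}$ output bits.

For $i\ge i_0$, define an extractor $F_{i+1}$ with $2^{i+1}$ output bits as follows. It reads $\lceil2^{i+1}/c_0\rceil$ symbols and applies to them the $(2^{i+1},2^{-i})$ extractor of Lemma 1. The seed is supplied by running $F_i$ on the symbols that follow.

To produce $m$ bits:

1. Read symbols until the first time $\tau_1$ at which $S_g(X^{\tau_1})\ge m$ for some $g\in\mathcal G$. Encode $X^{\tau_1}$ as a binary word $Z$ of fixed length $O(m)$.
2. Let $d=O(\log^3m)$ be the seed length of the $(m,1/m)$ extractor of Lemma 1 for such words. Run $F_r$ on the next symbols, where $r\ge i_0$ is least with $2^r\ge d$.
3. Apply that extractor to $Z$, with the first $d$ bits from step 2 as its seed. □

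The constant score ensures that $\tau_1=O(m)$. All the scores are bounded, so also $\tau_1=\Omega(m)$. The seed needed by $F_{i+1}$ has length $O(i^3)$, which is at most $2^i$ when $i_0$ is large. Step 2 reads $O(\log^3m)$ symbols.

**Theorem 8.** *For every $\epsilon>b$, one can choose $i_0$ and a seedless $F_{i_0}$ so that Construction 1 has error at most $\epsilon$ for all large $m$. It runs in time polynomial in $m$. The same holds for every $\epsilon>0$ if a seed of length independent of $m$ is allowed.*

*Proof.* By Lemma 2 and (4), the error of $F_{i+1}$ exceeds that of $F_i$ by at most $2^{-i}+C_0\exp(-2^{i+1})$. Choose $i_0$ so that the sum of these terms over $i\ge i_0$ is below $(\epsilon-b)/3$. By the definition of $b$, there is a seedless $F_{i_0}$ with error below $b+(\epsilon-b)/3$.

For each $g\in\mathcal G$, apply Lemma 6 with $\alpha=1$ to the score $-g$. Sum the resulting bounds over $g$ and over the possible values of $\tau_1$. This shows that, except with probability $e^{-\Omega(m)}$ uniformly in $R$,

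$$\imath_R(X^{\tau_1})\ge\max_{g\in\mathcal G}S_g(X^{\tau_1})\ge m.$$

By Lemma 2, the final error is at most $b+\frac23(\epsilon-b)+1/m+e^{-\Omega(m)}$.

The scores and $F_{i_0}$ are finite tables that do not depend on $m$, and all other operations take polynomial time. For the last assertion, let $F_{i_0}$ output a uniform seed of $2^{i_0}$ bits, and repeat the argument with $0$ in place of $b$. ∎

### C. Efficiency Analysis

**Theorem 9.** *For every $0<\eta<\eta^*$ there is a set $\mathcal G$ for which Construction 1 has efficiency at least $\eta$ for all large $m$. Moreover,*

$$\sup_{R\in\mathcal C}R[\imath_R(X^\tau)>m/\eta]\to0.\tag{5}$$

*Proof.* Choose $\eta'$ between $\eta$ and $\eta^*$. Include in $\mathcal G$ the score $g$ that Lemma 7(a) gives for $\eta'$. Apply Lemma 6 with $\alpha=-\eta'$, and sum over the possible values of $\tau_1$. Except with probability $e^{-\Omega(m)}$,

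$$\eta'\,\imath_R(X^{\tau_1})\le S_g(X^{\tau_1})\le m+\|g\|_\infty .$$

Since $\tau_1=O(m)$, the second moment of $\imath_R(X^{\tau_1})$ is $O(m^2)$ by (2). So the exceptional event contributes $o(1)$ to its mean. The symbols of step 2 add information of mean $O(\log^3m)$. Hence

$$H_R(X^\tau)\le m/\eta'+O(\log^3m)$$

uniformly in $R$. Markov's inequality, applied to the information added in step 2, gives (5). ∎

Suppose that consumption is required to satisfy (5). Then Theorem 5(b) forces $\eta\le\eta^*$ for every error $\epsilon<1$, and Section II-D forces $\epsilon\ge b$ for seedless extractors. So, apart from its boundary, the region achievable without a seed is exactly the rectangle

$$\eta<\eta^*,\qquad b<\epsilon<1 .$$

The construction can also meet the bound of Theorem 5(a) for all $P$ at once.

**Corollary 10.** *There is one sequence of seedless extractors, with errors tending to $b$, such that for every ergodic $P\in\mathcal O$,*

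$$\limsup_{m\to\infty}\frac{\tau}{m}\le\frac1{\underline h(P)}\qquad P\text{-almost surely}.$$

*Proof.* List all valid scores as $g_1,g_2,\dots$, beginning with a positive constant. By Theorem 8, the construction with $g_1,\dots,g_J$ can be given error at most $b+1/J$ for all $m\ge m_J$. Take the $m_J$ increasing, and so large that step 2 reads at most $\sqrt m$ symbols. Use this construction for $m_J\le m<m_{J+1}$.

Given $0<y<\underline h(P)$, Lemma 7(b) provides a listed score with $P(g)>y$. It is used for all large $m$. By the ergodic theorem, almost surely $\tau_1\le m/y$ for all large $m$. ∎

We make no claim about running time in this corollary, since the list of valid scores need not be computable.

## V. Seedless Error: From One Bit to Many

### A. An Inequality for Random Signs

Put $a(0)=0$ and

$$a(z)=\frac2\pi\int_0^{\pi/2}(\cos\theta)^{1/z}\,d\theta\qquad(z>0).$$

For even $N$ we have $a(1/N)=\binom N{N/2}2^{-N}$, so $\kappa=\sum_{j\ge1}a(2^{-j})$. Since $\cos\theta\le e^{-\theta^2/2}$, we also have $a(z)\le\sqrt z$.

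We use two identities, for an integrable random variable $W$ and for $s>0$:

$$E|W|=\frac2\pi\int_0^\infty\frac{1-E\cos(tW)}{t^2}\,dt,\qquad \frac2\pi\int_0^\infty\frac{1-|\cos t|^s}{t^2}\,dt=s\,a(1/s).\tag{6}$$

The first is standard. For the second, fold the integral onto $[0,\pi/2]$ using $\sum_{k\in\mathbb Z}(t+k\pi)^{-2}=\sin^{-2}t$, and integrate by parts.

The next lemma uses Haagerup's argument for the Khintchine inequality [21], with a probability vector in place of his weights.

**Lemma 11.** *Let $q$ be a probability vector, let $|\Delta_y|\le q_y$ for all $y$, and let the $\xi_y$ be independent fair signs. Then*

$$E\Big|\sum_y\Delta_y\xi_y\Big|\ge\sum_y|\Delta_y|\,a(q_y).$$

*Proof.* Discard the indices with $q_y=0$. The weighted inequality of arithmetic and geometric means gives

$$\prod_y\cos(t\Delta_y)\le\sum_yq_y|\cos(t\Delta_y)|^{1/q_y}.$$

Substitute this into the first identity of (6), and evaluate each term by the second. ∎

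### B. Upper Bound

**Theorem 12.** *Every time-invariant class satisfies $b_1\le b\le8b_1$. As $b_1\to0$, we have $b\le(\kappa+o(1))b_1$, uniformly over all classes and alphabets.*

*Proof.* We may assume $b_1<1/8$. Take $b_1<\delta\le1/8$ and a one-bit extractor of error at most $\delta$, and apply it to consecutive blocks. Because $\mathcal C$ is closed under conditioning, the resulting bits form a source in $\mathcal S_\delta$. Hence $b\le b(\mathcal S_\delta)$.

Fix $m$, and let $f:\{0,1\}^n\to\{0,1\}^m$ be a uniformly random function. Fix a set $S$ of outputs, of density $p$. Assign to each node of the input tree the largest probability that a continuation in $\mathcal S_\delta$ leads to an output in $S$.

Let $V_j$ be this value at a node $j$ levels above the leaves. Then $V_0$ is a Bernoulli variable of mean $p$. By backward induction, $V_{j+1}$ has the law of

$$\frac{V_j'+V_j''}2+\delta\,|V_j'-V_j''|,$$

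where $V_j'$ and $V_j''$ are independent copies of $V_j$.

By the triangle inequality in $L^2$, each level multiplies the standard deviation by at most $\lambda=(1+2\delta)/\sqrt2<1$. Put $e_j=E|V_j'-V_j''|$. Then

$$EV_n=p+\delta\sum_{j<n}e_j,\qquad e_j\le\frac{\lambda^j}{\sqrt2},\qquad\operatorname{Var}V_n\to0.$$

The number of sets $S$ does not depend on $n$. Letting $n\to\infty$, Chebyshev's inequality and a union bound give

$$b_m(\mathcal S_\delta)\le\delta\,\sup_p\sum_{j\ge0}e_j\le\frac{\delta}{\sqrt2-1-2\delta}\le8\delta .\tag{7}$$

For the sharp constant, let $A_j$ be the plain average of the $2^j$ leaf values below a node. Induction gives $0\le V_j-A_j\le j\delta$, so $e_j\le E|A_j'-A_j''|+j\delta$.

The difference of two independent leaf values has characteristic function

$$1-4p(1-p)\sin^2(t/2)\ge\cos^2(t/2).$$

By (6), it follows that $E|A_j'-A_j''|\le a(2^{-j-1})$. Therefore, for all $m$,

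$$\frac{b_m(\mathcal S_\delta)}\delta\le\sum_{j\ge0}\min\Big\{\frac{\lambda^j}{\sqrt2},\ a(2^{-j-1})+j\delta\Big\}.$$

By dominated convergence, the right side is continuous on $[0,1/8]$, and at $\delta=0$ it is at most $\kappa$. Letting $\delta$ decrease to $b_1$, here and in (7), proves both claims. ∎

### C. Lower Bound

Santha and Vazirani [8] proved that $b_1(\mathcal S_\delta)=\delta$. The next theorem therefore shows that $\kappa$ cannot be reduced.

**Theorem 13.** *As $\delta\to0$, we have $b(\mathcal S_\delta)=(\kappa+o(1))\delta$.*

*Proof.* Only the lower bound remains. The plan is to find a potential of the conditional output distribution that must rise from nearly $0$ to $\kappa$. An adversary then turns each rise into a bias toward a random test.

*1) The potential.* Let $\chi(z)=za(z)$ and

$$\psi(z)=z\sum_{j\ge1}a(2^{-j}z)=\sum_{j\ge1}2^j\chi(2^{-j}z).$$

Then $\psi$ is continuous, $\psi(0)=0$ and $\psi(1)=\kappa$. In this proof $C$ denotes absolute constants.

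With $v=-\ln\cos\theta$, the second derivative of $ze^{-v/z}$ is $v^2z^{-3}e^{-v/z}$. This lies between $0$ and $Cz^{-1}e^{-v/(2z)}$. Integrating over $\theta$ gives

$$0\le\chi''(z)\le Ca(2z)/z\le Cz^{-1/2}.$$

Summing over $j$ gives $0\le\psi''(z)\le Cz^{-1/2}$.

For $|u|\le z$, put

$$D(z,u)=\tfrac12\psi(z+u)+\tfrac12\psi(z-u)-\psi(z).$$

This function is even and convex in $u$. It vanishes at $u=0$, and $D(z,z)=\frac12\psi(2z)-\psi(z)=za(z)$. Consequently

$$0\le D(z,u)\le|u|\,a(z),\qquad D(z,u)\le Cu^2/\sqrt z .\tag{8}$$

The second bound follows from the bound on $\psi''$ when $|u|\le z/2$, and from the first bound otherwise. For a probability vector $q$, let $\Psi(q)=\sum_y\psi(q_y)$.

*2) The output under fair inputs.* Fix $m$, and let $f:\{-1,1\}^n\to\{0,1\}^m$ have error $\epsilon$ on $\mathcal S_\delta$. For fair input signs $\sigma_1,\dots,\sigma_n$, let $q_t$ be the law of $f(\sigma)$ given $\sigma_1,\dots,\sigma_t$. Then

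$$q_t=q_{t-1}+\sigma_t\Delta_t,\qquad|\Delta_t(y)|\le q_{t-1}(y),$$

where $\Delta_t$ depends only on the earlier signs.

Let $\xi$ assign independent fair signs to the outputs, independently of $\sigma$. Define

$$D_t=\sum_yD\big(q_{t-1}(y),\Delta_t(y)\big),\qquad c_t=E_\xi|\langle\Delta_t,\xi\rangle|,\qquad w_t=D_t/c_t,$$

with $w_t=0$ if $c_t=0$. Lemma 11 and (8) show that $0\le w_t\le1$.

The quantity $D_t$ is the conditional expected increase of $\Psi$ at step $t$. Also $\Psi\ge0$, and $\Psi(q_n)=\kappa$ because $q_n$ is a point mass. Hence

$$E\sum_tD_t=\kappa-\Psi(q_0),\qquad E\Big(\sum_tD_t\Big)^2\le2E\sum_tD_t\big(\kappa-\Psi(q_{t-1})\big)\le2\kappa^2.\tag{9}$$

The Khintchine inequality [21] gives $c_t\ge\|\Delta_t\|_2/\sqrt2$. With (8) and the Cauchy–Schwarz inequality, this yields

$$w_t^2\le C\sum_{y:\,q_{t-1}(y)>0}\frac{\Delta_t(y)^2}{q_{t-1}(y)}.$$

The last sum is at most twice the conditional expected decrease, in nats, of the entropy of the output law at step $t$. Indeed,

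$$\tfrac12(z+u)\ln(z+u)+\tfrac12(z-u)\ln(z-u)-z\ln z\ge\frac{u^2}{2z}.$$

The initial entropy is at most $m$ bits. So, whatever $n$ is,

$$E\sum_tw_t^2\le Cm .\tag{10}$$

*3) The adversary.* Let $R_\xi\in\mathcal S_\delta$ give $\sigma_t$ the conditional mean $2\delta w_t\operatorname{sign}\langle\Delta_t,\xi\rangle$. Put

$$W=\sum_tw_t|\langle\Delta_t,\xi\rangle| .$$

Every input satisfies $\xi(f(\sigma))=\langle q_0,\xi\rangle+\sum_t\sigma_t\langle\Delta_t,\xi\rangle$. Therefore

$$\langle q_0,\xi\rangle+2\delta\,E_{R_\xi}W=E_{R_\xi}\,\xi(f(\sigma))\le\langle U_m,\xi\rangle+2\epsilon .$$

Averaging over $\xi$ gives

$$\epsilon\ge\delta\,E_\xi E_{R_\xi}W.\tag{11}$$

We compare this with fair inputs. There, (9) gives $EW=\kappa-\Psi(q_0)$. Minkowski's inequality gives

$$E_\xi W^2\le\Big(\sum_tw_t\|\Delta_t\|_2\Big)^2\le2\Big(\sum_tD_t\Big)^2,$$

so $EW^2\le4\kappa^2$.

For $\delta\le1/4$, the relative entropy of the fair source with respect to $R_\xi$ is at most

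$$-\tfrac12E\sum_t\ln(1-4\delta^2w_t^2)\le Cm\delta^2$$

by (10). By Pinsker's inequality, the two joint laws of $(\xi,\sigma)$ are at distance $\zeta\le C\delta\sqrt m$. Since $W\ge0$, the Cauchy–Schwarz inequality shows that its mean can fall by at most $(\zeta\,EW^2)^{1/2}$. Thus (11) gives

$$\epsilon/\delta\ge\kappa-\Psi(q_0)-C(m\delta^2)^{1/4}.$$

We may assume $\epsilon\le2\delta$, because $\kappa<2$. The fair source belongs to $\mathcal S_\delta$, so $\|q_0-U_m\|\le2\delta$. Letting $\delta\to0$ with $m$ fixed, we obtain

$$\liminf_{\delta\to0}\frac{b_m(\mathcal S_\delta)}\delta\ge\kappa-\Psi(U_m)=\sum_{j=1}^ma(2^{-j}).$$

Since $b\ge b_m$ for every $m$, the theorem follows. ∎

### D. Vanishing Error

**Corollary 14.** *For a time-invariant class, the following are equivalent:*

1. *one bit can be extracted without a seed with arbitrarily small bias;*
2. *every efficiency below $\eta^*$ is achieved with every fixed positive error by seedless polynomial-time extractors.*

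*Both hold for every finite-state class.*

*Proof.* Theorems 8, 9 and 12 show that the first statement implies the second. The converse follows by discarding bits.

For a finite-state class, $b_1=0$ follows from the standard counting argument (compare [12]). Discretizing the kernels and the initial distribution gives $2^{O(n\log n)}$ members whose laws on $\mathcal A^n$ approximate those of all members to within $1/n$. By (4), each puts all but $o(1)$ of its mass on words of probability at most $2^{-c_0n}$.

Take a random Boolean function on $\mathcal A^n$. By Hoeffding's inequality, these words contribute a bias above $1/n$ with probability at most $2\exp(-2^{c_0n}/n^2)$. A union bound gives a function of bias $o(1)$ on the whole class. ∎

This dichotomy resembles Ahlswede's theorem that the deterministic capacity of an arbitrarily varying channel is either zero or equal to its randomized capacity [22].

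## VI. Imperfect Coins

### A. Bounded Uncertainty

**Example 3.** Suppose that every conditional probability of a one lies in $[p_0,p_1]\subset(0,1)$, with or without the requirement of independence. Let $\ell$ be the chord of the binary entropy function $H$ over this interval. If $\mu\in\mathcal J$ and $p=\bar\mu(1)$, concavity gives $\ell(p)\le h(\mu)\le H(p)$.

The i.i.d. process with parameter $p$ attains both bounds. It belongs to the class, and it is also the mixture obtained by choosing $p_0$ or $p_1$ independently at each toss. Hence

$$\eta^*=\min_{p_0\le p\le p_1}\frac{\ell(p)}{H(p)}.$$

This gives the values in Example 2. For $\mathcal S_\delta$, every rational constant below $H(\frac12+\delta)$ is a valid score, so the input length can even be fixed. □

**Example 4.** Suppose that every $L$ consecutive bits have min-entropy at least $(1-\beta)L$ given the past, where $\beta<1$ and $\beta L$ is an integer. Then $1-\beta\le h\le1$ on $\mathcal J$. The fair coin is a member. It is also a mixture of members that fix the bits in $\beta L$ residue classes modulo $L$. So $\eta^*=1-\beta$, the value found in [1] for the corresponding asymptotic model. □

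### B. Slowly Drifting Coins

Fix $0<\rho<1$, use the alphabet $\{-1,1\}$, and write $s_t=E[X_t\mid X^{t-1}]$. Let $\mathcal D_\delta$ consist of all sources with

$$|s_t|\le\rho,\qquad|s_{t+1}-s_t|\le\delta$$

along every sequence. Let $\mathcal I_\delta$ consist of the independent sources in $\mathcal D_\delta$.

**Theorem 15.** *As $\delta\to0$, with constants depending on $\rho$:*

*(a) for $\mathcal I_\delta$, we have $\eta^*=1-\Theta(\delta^2)$ and $b=0$;*

*(b) for $\mathcal D_\delta$, we have $\eta^*=1-\Theta(\delta)$ and $b=\Theta(\delta)$.*

*Proof.* A sign of mean $s$ has entropy $1-\sum_{j\ge1}r_js^{2j}$, where $r_j=1/(2j(2j-1)\ln2)$ and $\sum_jr_j=1$. Define

$$G(P)=1-\sum_{j\ge1}r_j\,E_P[X_1X_2\cdots X_{2j}].$$

On both classes $h$ is bounded below by a positive constant. So a bound $|h(\mu)-G(\bar\mu)|\le\zeta$ on $\mathcal J$ implies $\eta^*\ge1-O(\zeta)$.

*1) Lower bounds on $\eta^*$.* For $R\in\mathcal D_\delta$ and $1\le i\le n$, put

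$$u_i=E_R[X_1\cdots X_{i-1}s_i^{\,n-i+1}]=E_R[X_1\cdots X_is_i^{\,n-i}].$$

Then $|u_{i+1}-u_i|\le(n-i)\rho^{n-i-1}\delta$. Summing gives

$$\big|E_R[X_1\cdots X_n]-s_1^n\big|\le\frac{\delta}{(1-\rho)^2}.\tag{12}$$

Thus we may take $\zeta=O(\delta)$.

For $R\in\mathcal I_\delta$, we have $E_R[X_1\cdots X_n]=s_1\cdots s_n$. The polynomial $s_1\cdots s_n-\frac1n\sum_is_i^n$ and its gradient vanish when all the $s_i$ are equal. On $[-\rho,\rho]^n$, the absolute values of its second derivatives sum to at most $2n^2\rho^{n-2}$. Since $|s_i-s_1|\le n\delta$, the polynomial is at most $n^4\rho^{n-2}\delta^2$ in absolute value. Under $\mu\in\mathcal J$ all the $s_i$ have the same law, so we may take $\zeta=O(\delta^2)$.

*2) Upper bounds on $\eta^*$.* The fair coin belongs to both classes, so it has $\overline h=1$. It is also the mixture obtained by choosing the $s_t=\pm\delta/2$ independently and uniformly. For $\mathcal I_\delta$ this gives $\eta^*\le1-r_1\delta^2/4$.

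For $\mathcal D_\delta$, fill $N=\lceil2/\delta\rceil$ cells with independent fair signs. At each step, with probability $\rho$, output the sign in a uniformly chosen cell and replace it by a fresh one. Otherwise, output a fresh sign. No sign is used twice, and the choices do not depend on the values, so the output is the fair coin.

Let $K_t$ be the sum of the cells after step $t$. Given the earlier sums and outputs, the law of $(X_t,K_t)$ depends only on $K_{t-1}$, and $X_t$ has mean $\rho K_{t-1}/N$. We can therefore generate $X_t$ first, and then compute $K_t$ from $K_{t-1}$, $X_t$ and an independent uniform variable $\omega_t$.

Given $K_0$ and all the $\omega_t$, we obtain a source with $s_t=\rho K_{t-1}/N$. It lies in $\mathcal D_\delta$, because $|K_t-K_{t-1}|\le2$. On average $Es_t^2=\rho^2/N$. Hence $\eta^*\le1-r_1\rho^2/N=1-\Omega(\delta)$.

*3) Seedless error.* The class $\mathcal I_\delta$ is a finite-state class with one state, so $b=0$. For $\mathcal D_\delta$, applying (12) to long products gives $b_1=O(\delta)$. Also $b_1\ge\delta/4$, since $\mathcal D_\delta$ contains $\mathcal S_{\delta/4}$. Theorem 12 now gives $b=\Theta(\delta)$. ∎

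These losses are smaller than the loss of universal compression. Let $(s_t)$ be a sequence of triangular pulses of slope $\delta$ and length $L\asymp\delta^{-2/3}$, with independent random signs. Each such sequence defines a member of $\mathcal I_\delta$. The sum of the symbols under a pulse has mean $\pm\Theta(\sqrt L)$, so by the central limit theorem it reveals $\Omega(1)$ bits about the sign of that pulse. The mutual information between the signs and $X^n$ is therefore $\Omega(n\delta^{2/3})$. This is a lower bound on the average redundancy of every prefix code.

## VII. Conclusion and Discussion

For time-invariant classes, the cost of imperfection separates into two parts. Efficiency is lost exactly when one stationary process has two explanations with different entropy rates. The absence of a seed costs only error, and that error is within a constant factor of the error for one bit. A sliding-window counter followed by a cascade of seeded extractors approaches both limits together.

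Zhou and Bruck [1] pointed out the similarity between variable-length extractors and variable-to-fixed length codes. Theorem 15 shows that the two tasks can have different limits. A code has to follow the changing source, while an extractor only has to know how much information has accumulated.

The results have three limitations. First, they concern a fixed class and a fixed error, and we have not bounded the sizes of the tables in Construction 1. Second, classes that violate Definition 1 are not covered. These include the set of all stationary ergodic processes and the asymptotically defined models of [1]. Third, Theorem 13 determines $b(\mathcal S_\delta)$ only to first order in $\delta$. We do not know whether the random functions of Theorem 12 are exactly optimal for each fixed $\delta$.
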